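\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{mathtools,amsthm,amssymb}
\usepackage[square,comma]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\innp}[2]{\langle #1, #2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Intersecting Base Polytopes with an\\
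Almost Optimal Number of Linear Minimizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Braun, Pokutta and Weismantel showed that $t$ linear minimizations over two intersecting compact convex sets in $[0,1]^n$ yield a point of each set, at squared distance $O(n/t)$. We study the classical case in which both sets are base polytopes of submodular functions, such as matroid polytopes, and show that the right exponent of $t$ is then $2$, for $t=n^a$ with $0<a<1$. More precisely, for every integer $L\ge1$, a deterministic algorithm with $\varepsilon^{-1-1/L}\log^{O(L)}(n/\varepsilon)$ oracle calls finds either two points that agree up to $\varepsilon$ in every coordinate or a separating hyperplane, while $\Omega(\min\{1/\varepsilon,n\})$ calls are necessary. This follows from almost optimal bounds for minimizing a known Lipschitz or smooth convex function over a base polytope in the unit cube. Our results concern the number of oracle calls only: the algorithm comes from a fixed point argument, and we do not bound its running time.
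\end{abstract}

\section{Introduction}

Let $P,Q\subseteq[0,1]^n$ be polytopes, each accessible only through a \emph{linear minimization oracle (LMO)}, which returns a minimizer of any given linear function. The task is to separate $P$ from $Q$ by a hyperplane or else to find
\begin{equation}\label{eq:problem}
x\in P \text{ and } y\in Q \quad\text{with}\quad \norm{x-y}_\infty\le\varepsilon .
\end{equation}
\citet{BPW} approach the Euclidean version of this problem by \emph{Alternating Linear Minimization (ALM)}, in which the projections of von Neumann's method are replaced by single Frank--Wolfe steps. After $t$ iterations ALM achieves
\begin{equation}\label{eq:alm}
\norm{x-y}_2^2\le\dist_2(P,Q)^2+O\bigl((D_P^2+D_Q^2)/t\bigr),
\end{equation}
where $D_P,D_Q\le\sqrt n$ are the diameters. An average error of $\varepsilon$ per coordinate thus costs $O(\varepsilon^{-2})$ calls. Multiplicative weights \citep{PST} solve \eqref{eq:problem} itself with $O(\varepsilon^{-2}\log n)$ calls. For general polytopes in high dimension, methods that output convex combinations of oracle answers cannot avoid the exponent $2$; see \citet{Jaggi}, \citet{KY}, and Remark~\ref{rem:hadamard}.

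A logarithmic dependence on $\varepsilon$ is possible at the price of the dimension. The cutting plane method of \citet{LSW} takes $O(n\log(n/\varepsilon))$ calls, and \citet{HWP} give logarithmic bounds for general convex objectives. The linear rates of away-step and related Frank--Wolfe variants \citep{LJ} also carry a factor of order $n$ already for the simplex.

The best-known instance of \eqref{eq:problem} is the intersection of two matroid polytopes, or more generally of two \emph{base polytopes} of submodular functions \citep{Edmonds}. Here the LMO is the greedy algorithm. The known analyses for this class meet the same exponent: the bounds of \citet{Bach} for conditional gradients and of \citet{CJK} for the Fujishige--Wolfe algorithm are of the form \eqref{eq:alm}. Closest to the present work is the auction algorithm of \citet{BT}, which finds a $(1-\varepsilon)$-approximate largest common independent set with about $\varepsilon^{-2}$ greedy calls when the optimum is of order $n$. Arbitrary rank queries allow an approximation with $O(n\varepsilon^{-1}\log n)$ queries \citep{CLSSW,HK}, but a greedy call only reveals the ranks along one chain of sets.

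We ask how many LMO calls base polytopes really require. The answer is $\varepsilon^{-1-o(1)}$ whenever $\varepsilon=n^{-a}$ for a fixed $0<a<1$. In this range the methods above give $n^{\min\{2a,1\}}$ calls up to logarithmic factors, and the true number is $n^{a+o(1)}$.

\subsubsection*{Contribution}

For $n\ge2$ and $0<\varepsilon\le1/2$ let
\begin{equation}\label{eq:T}
T(n,\varepsilon)\doteq\min_{L=1,2,\dots}\ \varepsilon^{-1-1/L}\,\log^{CL}(n/\varepsilon),
\end{equation}
where $C$ is a sufficiently large absolute constant.

\paragraph{Convex Minimization over Base Polytopes}
Let $f$ be a convex function known to the algorithm. With $T(n,\varepsilon)$ LMO calls one can minimize $f$ over an unknown base polytope in $[0,1]^n$ to a certified error of $G\varepsilon$ if $f$ is $G$-Lipschitz, and of $M\varepsilon^2$ if $f$ is $M$-smooth, both in the maximum norm (Theorem~\ref{thm:main}). No condition number of the polytope appears. The algorithm is a deterministic decision tree. We prove that it exists, but we do not know how to compute its queries in polynomial time.

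\paragraph{Intersection and Separation}
For two base polytopes in $[0,1]^n$ and $t=n^a$, the error term in \eqref{eq:alm} becomes $n\,t^{-2+o(1)}$ (Proposition~\ref{prop:intersection}). Disjointness is certified after $2T(2n,\dist_\infty(P,Q)/4)$ calls to each oracle, without knowledge of the distance (Corollary~\ref{cor:disjoint}). For two matroids we obtain a fractional common independent set within $\varepsilon n$ of the optimum from $T(2n,\varepsilon)$ greedy calls to each (Corollary~\ref{cor:matroid}).

\paragraph{Lower Bounds}
A simple adversary shows that $\Omega(\min\{1/\varepsilon,n\})$ calls are needed for \eqref{eq:problem}, already for partition matroids and even with randomization (Proposition~\ref{prop:lower}).

\paragraph{Method and Earlier Ideas}
If no good algorithm exists, Brouwer's theorem turns a resisting oracle into a \emph{martingale} of queries whose increments are correlated with the answers. Every answer stays nearly optimal for all later queries. In a base polytope this forces the difference of two answers to be a flow between coordinates that have almost the same future. We show that coordinates of a martingale with almost the same future rarely have different increments, so the correlation cannot last.

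Several ingredients have precedents. Martingale duality is used for first-order methods by \citet{SST}, and Bayesian duality gives non-constructive regret bounds in \citet{BDKP}. The fixed point with local randomization is the device of \citet{KF} from calibrated forecasting. Lemma~\ref{lem:atoms} is a one-sided, averaged relative of the bound of \citet{Razborov} on submodular complexity measures. Transport along nested random partitions and the harmonic sum in Lemma~\ref{lem:potential} are familiar from tree embeddings \citep{Charikar,FRT}. To our knowledge the two resulting inequalities, Propositions~\ref{prop:transport} and~\ref{prop:martingale}, are new.

\subsubsection*{Outline}
Sections~\ref{sec:transport} and~\ref{sec:martingale} prove these two inequalities and are independent of each other. Section~\ref{sec:main} combines them and applies the result to intersections. Section~\ref{sec:lower} contains the lower bounds.

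\subsubsection*{Preliminaries}
We write $\log$ for the binary logarithm, and all constants in $O(\cdot)$ are absolute. Coordinates are denoted by $x(i)$ for $i\in[n]$, and $x(A)\doteq\sum_{i\in A}x(i)$. Further, $e_i$ is a unit vector, $\one_A$ is an indicator vector, and $\dist_q$ is the distance in the $\ell_q$-norm. Powers of two may have negative exponents.

A \emph{base polytope} is a polytope each of whose edges is parallel to some $e_i-e_j$. The base polytopes of submodular functions, and in particular of matroids, have this property \citep{Fujishige}, and it is the only one we use. It passes to faces and products, and it implies that $x([n])$ is constant on the polytope. Let $P^c$ be the face of $P$ on which $\innp{c}{\cdot}$ is minimal. The \emph{Frank--Wolfe gap} of $x\in P$ in direction $c$ is
\[
g(x,c)\doteq\max_{v\in P}\innp{c}{x-v}.
\]
It is nonnegative, affine in $x$, and subadditive in $c$.

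We call a convex function $f\colon\RR^n\to\RR$ \emph{$G$-Lipschitz} if $|f(x)-f(z)|\le G\norm{x-z}_\infty$ for all $x,z$, and \emph{$M$-smooth} if $\norm{\nabla f(x)-\nabla f(z)}_1\le M\norm{x-z}_\infty$ for all $x,z$. In the latter case \citep[Theorem~2.1.5]{Nesterov}
\begin{equation}\label{eq:cocoercive}
f(z)\ge f(x)+\innp{\nabla f(x)}{z-x}+\frac{1}{2M}\norm{\nabla f(z)-\nabla f(x)}_1^2 .
\end{equation}

\section{Transport in Base Polytopes}
\label{sec:transport}

Let $P\subseteq\RR^n$ be a base polytope, $n\ge2$. If two points of $P$ minimize the same linear functions, then they differ by exchanges between coordinates that none of these functions distinguishes. This section proves a robust version of this fact. We begin with two standard properties.

\begin{lemma}\label{lem:basic}
Let $x\in P$.
\begin{enumerate}
\item For $c\in\RR^n$ we have $g(x,c)=\int_{\min c}^{\max c}g(x,\one_{\{c>\theta\}})\,d\theta$.
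\item For $w\in\ZZ^n$ there is $x'\in P^w$ with $\norm{x-x'}_1\le2g(x,w)$.
\end{enumerate}
\begin{proof}
Let $v$ be a vertex of $P^c$. Every edge leaving $v$ has a direction $e_i-e_j$ with $c(i)\ge c(j)$. Hence $v$ also minimizes every $\one_{\{c>\theta\}}$. The first claim follows because $c-\int_{\min c}^{\max c}\one_{\{c>\theta\}}\,d\theta$ is a constant vector, and so is orthogonal to $x-v$.

By convexity it suffices to prove the second claim for a vertex $x$. Follow an edge path from $x$ to $P^w$ along which $w$ strictly decreases. A step $a(e_i-e_j)$ with $a>0$ has $\ell_1$-length $2a$, and it decreases the objective by at least $a$ since $w$ is integral.
\end{proof}
\end{lemma}

A set \emph{separates} $i$ and $j$ if it contains exactly one of them.

\begin{lemma}\label{lem:atoms}
Let $x,y\in P$, and let $S_1,S_2,\dots$ be independent, identically distributed random subsets of $[n]$. Let $\mathcal A_k$ be the partition of $[n]$ into the classes of elements separated by none of $S_1,\dots,S_k$. Then for all $k\ge0$
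\[
\EE\sum_{A\in\mathcal A_k}|x(A)-y(A)|\le12k\;\EE\bigl[g(x,\one_{S_1})+g(y,\one_{S_1})\bigr].
\]
\begin{proof}
The case $k=0$ holds as $x([n])=y([n])$, so let $k\ge1$. Put $w_m\doteq\one_{S_1}+\dots+\one_{S_m}$ and $\gamma_m\doteq\EE\,g(x,w_m)$. Then $0\le\gamma_m\le m\gamma_1$. In particular $\gamma_k-\gamma_{2k}\le k\gamma_1$, so we can fix $k<m\le2k$ with $\gamma_{m-1}-\gamma_m\le\gamma_1$.

Let $F_0\doteq P^{w_m}$. For $u,u'\in F_0$ and $a\le m$,
\begin{align*}
u(S_a)-u'(S_a)&=\innp{w_m-\one_{S_a}}{x-u}-\innp{w_m}{x-u}+\innp{\one_{S_a}}{x-u'}\\
&\le g(x,w_m-\one_{S_a})-g(x,w_m)+g(x,\one_{S_a}).
\end{align*}
The vector $w_m-\one_{S_a}$ is distributed as $w_{m-1}$. So the width $\omega_a\doteq\max_{u,u'\in F_0}(u(S_a)-u'(S_a))$ satisfies $\EE\,\omega_a\le2\gamma_1$.

For $a=1,\dots,k$ let $F_a$ be the face of $F_{a-1}$ minimizing $\one_{S_a}$. Applying Lemma~\ref{lem:basic} successively to $P,F_0,\dots,F_{k-1}$ gives $x',y'\in F_k$ with
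\[
\norm{x-x'}_1+\norm{y-y'}_1\le2g(x,w_m)+2g(y,w_m)+4\sum_{a=1}^k\omega_a .
\]
The right-hand side has expectation at most $12k\gamma_1+4k\,\EE\,g(y,\one_{S_1})$. All of $\one_{S_1},\dots,\one_{S_k}$ are constant on $F_k$, so every edge direction $e_i-e_j$ of $F_k$ has $i$ and $j$ in the same class of $\mathcal A_k$. Therefore $x'(A)=y'(A)$ for all $A\in\mathcal A_k$, and the claim follows.
\end{proof}
\end{lemma}

A \emph{transport plan} for a vector $z$ with $z([n])=0$ is a nonnegative matrix $\pi$ with row sums $\max\{z(i),0\}$ and column sums $\max\{-z(j),0\}$. Thus
\begin{equation}\label{eq:plan}
z=\sum_{i,j}\pi_{ij}(e_i-e_j)\qquad\text{and}\qquad\sum_j(\pi_{ij}+\pi_{ji})=|z(i)| .
\end{equation}

\begin{proposition}[Transport inequality]\label{prop:transport}
Let $x,y\in P$ and $c_1,\dots,c_m\in\RR^n$. Put
\[
d(i,j)\doteq\sum_{s=1}^m|c_s(i)-c_s(j)|\qquad\text{and}\qquad\sigma\doteq\sum_{s=1}^m\bigl(g(x,c_s)+g(y,c_s)\bigr).
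\]
Then $x-y$ has a transport plan $\pi$ such that for all $\delta>0$
\[
\sum_{i,j\colon d(i,j)>\delta}\pi_{ij}\le\frac{12(1+2\ln n)\,\sigma}{\delta}.
\]
\begin{proof}
Let $B\doteq\sum_s(\max c_s-\min c_s)$. We may assume $B>0$. Choose $(s,\theta)$ uniformly from the disjoint union of the intervals $[\min c_s,\max c_s]$ and let $S\doteq\{c_s>\theta\}$. This set separates $i$ and $j$ with probability $d(i,j)/B$. By Lemma~\ref{lem:basic}, $\EE[g(x,\one_S)+g(y,\one_S)]=\sigma/B$.

Take independent copies $S_1,S_2,\dots$ of $S$, and let $\tau_{ij}\le\infty$ be the index of the first one separating $i$ and $j$. With $K\doteq1+2\ln n$ and $d(i,j)>0$,
\[
\Pr\bigl[\tau_{ij}>KB/d(i,j)\bigr]=\bigl(1-d(i,j)/B\bigr)^{\lfloor KB/d(i,j)\rfloor}\le e^{1-K}=n^{-2}.
\]
So the event $\mathcal E$ that $\tau_{ij}\le KB/d(i,j)$ for all such pairs has probability at least $1/2$.

Go through the distinct partitions $\mathcal A_k$ from the finest to $\mathcal A_0=\{[n]\}$. Within each class, match as much of the remaining positive and negative mass of $x-y$ as possible. This gives a random transport plan $\tilde\pi$. After $\mathcal A_k$ has been processed, only pairs with $\tau_{ij}>k$ have been used, and the unmatched positive mass is $\frac12\sum_{A\in\mathcal A_k}|x(A)-y(A)|$. By Lemma~\ref{lem:atoms}, the expected mass of $\tilde\pi$ on pairs with $\tau_{ij}\le k$ is therefore at most $6k\sigma/B$.

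On $\mathcal E$, every pair with $d(i,j)>\delta$ has $\tau_{ij}\le\lfloor KB/\delta\rfloor$. Hence the transport plan $\pi\doteq\EE[\tilde\pi\mid\mathcal E]$ puts mass at most $12K\sigma/\delta$ on these pairs.
\end{proof}
\end{proposition}

\section{Increments of Vector Martingales}
\label{sec:martingale}

Fix integers $n,k\ge2$ and $L\ge1$, and set
\begin{equation}\label{eq:parameters}
N\doteq k^{L+1},\qquad\lambda\doteq\log(nN),\qquad\zeta\doteq(nN)^{-4}.
\end{equation}
A \emph{block} is an interval $[ak^l,(a+1)k^l]\subseteq[0,N]$ with integers $a,l\ge0$. The blocks form a $k$-ary tree of depth $L+1$ with leaves $[t,t+1]$. We always list the children of a block $I$ from left to right as $I_1,\dots,I_k$, and denote their right endpoints by $b_1,\dots,b_k$. Define sets of \emph{checkpoints} by
\[
U([0,N])\doteq\emptyset,\qquad U(I_m)\doteq U(I)\cup\{b_m,\dots,b_k\}.
\]
Then $U_t\doteq U([t,t+1])$ consists of at most $k(L+1)$ integers in $[t+1,N]$.

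Throughout this section $(p_s)_{0\le s\le N}$ is a martingale with continuous paths in a fixed $\ell_1$-ball of radius $1$ in $\RR^n$. The difference $X^{ij}_s\doteq p_s(i)-p_s(j)$ then stays in a fixed interval of length $2$. Our aim is to bound its increment over $[t,t+1]$ by its size at the checkpoints $U_t$.

Let $\osc_I$ denote the maximum minus the minimum of a path on $I$. For $\delta>0$ and $r\ge0$ put
\[
o_I(i,j)\doteq\max\{\osc_IX^{ij},\,\zeta|I|\}\le2,\qquad\chi_\delta(r)\doteq\frac{r^2}{r+\delta}.
\]
The numbers $o_I(i,j)$ obey the triangle inequality. The function $\chi_\delta$ is increasing, and
\begin{equation}\label{eq:chi}
\chi_\delta(r+r')\le2\chi_\delta(r)+2\chi_\delta(r'),\qquad k\,\chi_\delta(r/k)\le\chi_\delta(r),\qquad r\min\{r/\delta,2\}\le3\chi_\delta(r).
\end{equation}

\begin{lemma}\label{lem:crossing}
With probability at least $1-\zeta$, for all $i,j\in[n]$, all $\delta>0$, and all non-leaf blocks $I$,
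\[
\sum_{m\colon|X^{ij}_{b_m}|\le\delta}\chi_\delta\bigl(o_{I_m}(i,j)\bigr)\le O(\lambda^2)\,\chi_\delta\bigl(o_I(i,j)\bigr).
\]
\begin{proof}
Fix $X=X^{ij}$, a block $I$, and numbers $a$ and $0<h\le H$. Suppose that $X\in[a+h,a+2H)$ at a stopping time in $I$. By optional stopping, the conditional probability that $X$ then reaches $a$ within $I$ before reaching $a+2H$ is at most $1-h/(2H)$. A path with $\osc_IX\le H$ that visits $a$ during $I$ stays below $a+2H$ on $I$. Hence
\[
\Pr\bigl[\osc_IX\le H\text{ and $X$ has at least $q$ downcrossings of $[a,a+h]$ in $I$}\bigr]\le e^{-qh/(2H)}.
\]
Apply this to all $i,j,I$, all powers of two $h\le H$ in $[\zeta/4,4]$, and the $O(1/\zeta)$ relevant values $a\in h\ZZ$. There are $(nN)^{O(1)}$ cases. So with probability at least $1-\zeta$, in every case $\osc_IX\le H$ implies that there are $O(\lambda H/h)$ downcrossings. Assume this from now on.

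Fix $i,j,I,\delta$ and write $o\doteq o_I(i,j)\ge k\zeta$. By \eqref{eq:chi}, the children with $o_{I_m}(i,j)\le o/k$ contribute at most $\chi_\delta(o)$ together. Every other child has $o_{I_m}(i,j)=\osc_{I_m}X\in[2h,4h)$ for one of the $O(\lambda)$ powers of two $h\in(o/(4k),o/2]$.

Fix $h$ and consider such a child with $|X_{b_m}|\le\delta$. The range of $X$ on this child contains an interval $[a,a+h]$ with $a\in h\ZZ$. This interval lies in $[-\delta-4h,\delta+4h]$ and in the range of $X$ on $I$, which leaves at most $\min\{o,2\delta+8h\}/h$ values of $a$. If $q$ children share the same $a$, then $X$ has at least $\lfloor q/2\rfloor$ downcrossings of $[a,a+h]$. Taking for $H$ the power of two in $[o,2o)$, we get $q=O(\lambda o/h)$. The contribution of $h$ is thus at most
\[
O\Bigl(\frac{\lambda o}{h}\Bigr)\cdot\frac{\min\{o,2\delta+8h\}}{h}\cdot\frac{16h^2}{\delta+4h}
\le O(\lambda)\,o\min\{o/\delta,2\}\le O(\lambda)\,\chi_\delta(o).\qedhere
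\]
\end{proof}
\end{lemma}

Next we group the coordinates by their rounded values at the checkpoints. Given $\delta>0$ and $\theta\in[0,\delta)$, write $i\sim_Ij$ if $\lfloor(p_s(i)-\theta)/\delta\rfloor=\lfloor(p_s(j)-\theta)/\delta\rfloor$ for all $s\in U(I)$. Let $A_I(i)$ be the class of $i$, and let
\[
\phi_I(i)=\phi_I^{\delta,\theta}(i)\doteq\frac1{|A_I(i)|}\sum_{j\in A_I(i)}\chi_\delta\bigl(o_I(i,j)\bigr).
\]
Using the triangle inequality and \eqref{eq:chi}, and averaging over the intermediate element, we get
\begin{equation}\label{eq:pair}
\chi_\delta\bigl(o_I(i,j)\bigr)\le2\phi_I(i)+2\phi_I(j)\qquad\text{whenever }i\sim_Ij .
\end{equation}

\begin{lemma}\label{lem:potential}
On the event of Lemma~\ref{lem:crossing}, for all $\delta$ and $\theta$,
\[
\sum_{t=0}^{N-1}\sum_{i=1}^n\phi_{[t,t+1]}(i)\le\lambda^{O(L)}\Bigl(\sum_{i=1}^n\osc_{[0,N]}p(i)+nN\zeta\Bigr).
\]
\begin{proof}
Let $I$ be a non-leaf block. The checkpoint sets are nested, so $A_{I_1}(i)\subseteq\dots\subseteq A_{I_k}(i)\subseteq A_I(i)$. Let $w_{ij}\doteq1/|A_{I_m}(i)|$ for the least $m$ with $i\sim_{I_m}j$, and $w_{ij}\doteq0$ if there is no such $m$. Then $w_{ij}=w_{ji}$. List the elements $j$ in the order in which they enter the classes of $i$. The $q$th one has $w_{ij}\le1/q$, so $\sum_jw_{ij}\le1+\ln n$.

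Since $i\sim_{I_m}j$ implies both $|X^{ij}_{b_m}|\le\delta$ and $i\sim_Ij$, Lemma~\ref{lem:crossing} and \eqref{eq:pair} give
\begin{align*}
\sum_{m=1}^k\sum_i\phi_{I_m}(i)&\le\sum_{i,j}w_{ij}\sum_{m\colon i\sim_{I_m}j}\chi_\delta\bigl(o_{I_m}(i,j)\bigr)\\
&\le O(\lambda^2)\sum_{i,j}w_{ij}\bigl(\phi_I(i)+\phi_I(j)\bigr)\le O(\lambda^3)\sum_i\phi_I(i).
\end{align*}
Apply this on each of the $L+1$ levels. At the root there is a single class, and $\chi_\delta(r)\le r$ gives $\sum_i\phi_{[0,N]}(i)\le2\sum_i\osc_{[0,N]}p(i)+nN\zeta$.
\end{proof}
\end{lemma}

\begin{proposition}[Increments are controlled by the future]\label{prop:martingale}
For $t=0,\dots,N-1$ let
\[
\Delta_t\doteq p_{t+1}-p_t,\qquad d_t(i,j)\doteq\sum_{s\in U_t}|p_s(i)-p_s(j)| .
\]
For every $\kappa\in[\zeta,1]$ there are random variables $\xi_t(i)\ge0$ such that for all $t,i,j$
\begin{equation}\label{eq:increments}
|\Delta_t(i)-\Delta_t(j)|\le\min\{\kappa\,d_t(i,j),2\}+\xi_t(i)+\xi_t(j),
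\end{equation}
and
\begin{equation}\label{eq:exceptional}
\EE\sum_{t,i}\xi_t(i)\le\frac{\lambda^{O(L)}}{\kappa}\bigl(\EE\norm{p_N-p_0}_1+N^{-2}\bigr).
\end{equation}
\begin{proof}
Outside the event of Lemma~\ref{lem:crossing} let $\xi_t(i)\doteq1$. This satisfies \eqref{eq:increments} and adds at most $nN\zeta\le N^{-2}$ to the expectation. On that event let
\[
\xi_t(i)\doteq\zeta+\frac{20}{\kappa}\sum_\delta\frac1\delta\int_0^\delta\phi^{\delta,\theta}_{[t,t+1]}(i)\,d\theta,
\]
where $\delta$ runs over the $O(\lambda)$ powers of two in $[\zeta,8/\zeta]$.

To check \eqref{eq:increments}, write $r\doteq|\Delta_t(i)-\Delta_t(j)|\le o_{[t,t+1]}(i,j)\le2$ and $d\doteq d_t(i,j)$. We may assume $\kappa d<2$. Let $\delta$ be the least power of two that is at least $\max\{2d,\zeta\}$. Then $\delta\le4d+2\zeta$ and $\delta\le8/\zeta$. For uniform $\theta\in[0,\delta)$ we have $i\sim_{[t,t+1]}j$ with probability at least $1-d/\delta\ge1/2$. So \eqref{eq:pair} yields
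\[
\chi_\delta(r)\le\frac4\delta\int_0^\delta\bigl(\phi^{\delta,\theta}_{[t,t+1]}(i)+\phi^{\delta,\theta}_{[t,t+1]}(j)\bigr)\,d\theta .
\]
If $r\le\kappa\delta/4$, then $r\le\kappa d+\zeta$. Otherwise $r+\delta\le5r/\kappa$, that is, $r\le5\chi_\delta(r)/\kappa$. In both cases \eqref{eq:increments} holds.

Finally, Doob's maximal inequality gives
\[
\EE\sum_i\max_s|p_s(i)-p_0(i)|\le n\zeta+\int_\zeta^2\frac{\EE\norm{p_N-p_0}_1}{a}\,da
\le n\zeta+O(\lambda)\,\EE\norm{p_N-p_0}_1 .
\]
Together with Lemma~\ref{lem:potential} this proves \eqref{eq:exceptional}.
\end{proof}
\end{proposition}

\section{Linear Minimizations over Base Polytopes}
\label{sec:main}

We now turn to algorithms. Fix a convex function $f\colon\RR^n\to\RR$. A \emph{transcript} is a sequence of queries and answers $(c_0,v_0),(c_1,v_1),\dots$ for which there is a base polytope $P\subseteq[0,1]^n$ with $v_t\in P^{c_t}$ for all $t$. Every such \emph{consistent} polytope contains $\conv\{v_0,v_1,\dots\}$ and is contained in
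\[
\mathcal O\doteq\{z\in[0,1]^n:\innp{c_t}{z-v_t}\ge0\text{ for all }t\}.
\]
The \emph{certified error} of a nonempty finite transcript is $f(x)-\beta$, where
\begin{equation}\label{eq:output}
x\in\argmin_{z\in\conv\{v_0,v_1,\dots\}}f(z),\qquad\beta\doteq\min_{z\in\mathcal O}f(z).
\end{equation}
For every consistent $P$ we have $x\in P$ and $\beta\le\min_Pf$.

Suppose that all subgradients of $f$ on $[0,1]^n$ lie in a closed $\ell_1$-ball $Y$ of radius $1$. Fix a budget $T\ge1$, a target $\alpha>0$, and a finite set $Y'\subseteq Y$ such that every point of $Y$ has $\ell_1$-distance less than $\alpha/2$ from $Y'$. Call a transcript of length $T$ \emph{winning} if its certified error is at most $\alpha$. Call a shorter transcript winning if there is $c\in Y'$ such that every transcript obtained by appending a pair $(c,v)$ is winning.

If the empty transcript is winning, we have a deterministic algorithm: always query such a vector $c$, and output \eqref{eq:output} after $T$ calls. The next lemma describes the other case.

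\begin{lemma}[A martingale of queries]\label{lem:game}
Suppose that the empty transcript is not winning. Then there are a filtration $(\mathcal F_s)_{0\le s\le T}$, a random transcript $(c_t,v_t)_{t<T}$ with consistent polytope $P$ and output $(x,\beta)$, and a random subgradient $p^*\in\partial f(x)$, all $\mathcal F_T$-measurable and taking finitely many values, such that:
\begin{enumerate}
\item $f(x)-\beta>\alpha$, and $\innp{p^*}{v_t-x}\ge0$ for all $t$;
\item the martingale $p_s\doteq\EE[p^*\mid\mathcal F_s]\in Y$ has continuous paths;
\item $v_t$ is $\mathcal F_{t+1}$-measurable, and $\innp{p_t}{v_t-z}\le\alpha/2$ for all $t$ and all $z\in\mathcal O$.
\end{enumerate}
\begin{proof}
Every non-winning transcript of length less than $T$ has, for each $c\in Y'$, a non-winning extension $(c,v)$. Choosing one for each $c$, we obtain a finite tree of depth $T$ rooted at the empty transcript. At each leaf fix $P$, $x$, and a subgradient $p^*\in\partial f(x)$ that certifies the optimality of $x$ in \eqref{eq:output}. This gives the first claim.

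Label every leaf by its $p^*$, and label the inner nodes from the bottom up as follows. Let $(\mu_c)_{c\in Y'}$ be a continuous partition of unity on $Y$ such that $\mu_c(p)>0$ only if $\norm{p-c}_1<\alpha/2$. Suppose that the children of a node have labels $q_c\in Y$. By Brouwer's theorem there is $p\in Y$ with
\[
p=\sum_{c\in Y'}\mu_c(p)\,q_c ,
\]
and we take it as the label of the node. Now walk down from the root, moving from a node with label $p$ to its child $c$ with probability $\mu_c(p)$. The labels along this walk form a martingale.

Let $(\mathcal F_s)$ be the filtration of a Brownian motion $W$, and use the increment $W_{t+1}-W_t$ to make the random choice in step $t$. Martingales of a Brownian filtration have continuous versions, and at integer times $p_t$ is the label of the current node. Thus $\norm{p_t-c_t}_1<\alpha/2$. For $z\in\mathcal O$ we have $\innp{c_t}{v_t-z}\le0$ and $\norm{v_t-z}_\infty\le1$, which gives the last claim.
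\end{proof}
\end{lemma}

\begin{theorem}[Convex minimization over base polytopes]\label{thm:main}
Let $n\ge2$ and $0<\varepsilon\le1/2$, and let $f\colon\RR^n\to\RR$ be convex and either $G$-Lipschitz or $M$-smooth in the maximum norm. There is a deterministic algorithm, depending on $f$ and $\varepsilon$ and with unrestricted computation, with the following property. Given an LMO for any base polytope $P\subseteq[0,1]^n$, it makes at most $T(n,\varepsilon)$ calls and returns $x\in P$ and $\beta\le\min_Pf$ as in \eqref{eq:output} with
\[
f(x)-\beta\le G\varepsilon\qquad\text{or}\qquad f(x)-\beta\le M\varepsilon^2,
\]
respectively.
\begin{proof}
By scaling $f$ assume $G=1$ or $M=1$. In the Lipschitz case let $\alpha\doteq\varepsilon$ and center $Y$ at $0$. In the smooth case let $\alpha\doteq\varepsilon^2$ and center $Y$ at $\nabla f(0)$.

Put $\Lambda\doteq\log(n/\varepsilon)\ge2$. Since $\varepsilon^{-1/\lfloor\Lambda\rfloor}\le2$, the minimum in \eqref{eq:T} is attained at some $L\le\Lambda$, which we fix. Let
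\[
k\doteq\lceil\varepsilon^{-1/L}\Lambda^{C_0}\rceil
\]
for a large absolute constant $C_0$, and define $N,\lambda,\zeta$ by \eqref{eq:parameters}. Then $N\ge1/\varepsilon$ and $\lambda\le4C_0\Lambda^2$. Our budget is
\[
T\doteq(N+1)\bigl(\lfloor\log(4/\alpha)\rfloor+1\bigr)\le\varepsilon^{-1-1/L}\Lambda^{O(C_0L)},
\]
which is at most $T(n,\varepsilon)$ if $C$ is large compared with $C_0$. Suppose for contradiction that the empty transcript is not winning, and take the random objects of Lemma~\ref{lem:game}. Below, $g$ is the Frank--Wolfe gap of the random polytope $P$.

\medskip\noindent
\emph{Step 1: Answers are correlated with increments.}
For $0\le t<T$ define the numbers
\[
a_t\doteq\EE\bigl[\innp{p^*}{x}-\innp{p_t}{v_t}\bigr],\qquad
a'_t\doteq\EE\innp{p^*}{v_t-x}\ge0,\qquad
r_t\doteq a_t+a'_t=\EE\innp{v_t}{p^*-p_t}\le2 .
\]
Let $\ell^*(z)\doteq f(x)+\innp{p^*}{z-x}$. Its conditional expectation $\ell_t\doteq\EE[\ell^*\mid\mathcal F_t]$ is an affine function with gradient $p_t$. We claim that $f\ge\ell_t+J_t$ on $\RR^n$, where $J_t\doteq0$ in the Lipschitz case and
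\[
J_t\doteq\tfrac18\bigl(\EE[\,\norm{p^*-p_t}_1\mid\mathcal F_t]\bigr)^2
\]
in the smooth case. The first case follows from $f\ge\ell^*$. For the second, fix $z$ and put $q\doteq\nabla f(z)$. By \eqref{eq:cocoercive} and Jensen's inequality, $f(z)\ge\ell_t(z)+\frac12(\EE[\,\norm{p^*-q}_1\mid\mathcal F_t])^2$. The claim follows since $\norm{p_t-q}_1\le\EE[\,\norm{p^*-q}_1\mid\mathcal F_t]$, so that $\EE[\,\norm{p^*-p_t}_1\mid\mathcal F_t]\le2\,\EE[\,\norm{p^*-q}_1\mid\mathcal F_t]$.

Minimizing over $\mathcal O$ and using Lemma~\ref{lem:game}, we get $\beta\ge\ell_t(v_t)-\alpha/2+J_t$. Hence $\ell^*(x)-\ell_t(v_t)>\alpha/2+J_t$. The constant terms of $\ell^*$ and $\ell_t$ have the same expectation, so
\begin{equation}\label{eq:a}
r_t\ge a_t\ge\alpha/2+\EE J_t .
\end{equation}

All $r_t$ lie in $[\alpha/2,2]$. By the choice of $T$ there are $\rho\ge\alpha/2$ and $N+1$ times $t$ with $r_t\in[\rho,2\rho]$. Keep only these times and rename them $0,\dots,N$ by a piecewise linear change of time. Then $(p_s)_{0\le s\le N}$ is a martingale as in Section~\ref{sec:martingale}, and $v_t$ is still $\mathcal F_{t+1}$-measurable. For $1\le t<N$ we have $\EE\innp{v_0}{\Delta_t}=0$, and therefore
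\begin{equation}\label{eq:correlation}
\EE\innp{v_t-v_0}{\Delta_t}=\EE\innp{v_t}{p^*-p_t}=r_t\ge\rho .
\end{equation}
Moreover $R\doteq\EE\norm{p_N-p_0}_1\le\EE\norm{p^*-p_0}_1\le2$. In the smooth case \eqref{eq:a} gives $R^2/8\le\EE J_0\le2\rho$, that is, $R\le4\sqrt\rho$.

\medskip\noindent
\emph{Step 2: Answers stay nearly optimal.}
For integers $0\le t<s\le N$ we have $\EE\innp{p_s}{v_t}=\EE\innp{p^*}{v_t}$. Also $g(v_s,p_s)\le\alpha/2$, because $P\subseteq\mathcal O$. Thus
\begin{equation}\label{eq:stay}
\EE\,g(v_t,p_s)\le\EE\innp{p_s}{v_t-v_s}+\alpha/2=a'_t+a_s+\alpha/2\le5\rho .
\end{equation}
Fix $1\le t<N$. For each outcome, apply Proposition~\ref{prop:transport} to the points $v_t,v_0\in P$ and the vectors $p_s$ with $s\in U_t$. Let $\pi$ be the resulting plan and $\sigma_t$ the corresponding sum of gaps. By \eqref{eq:stay}, $\EE\sigma_t\le10k(L+1)\rho$. The total mass of $\pi$ is at most $n$, so for every $\kappa>0$
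\begin{equation}\label{eq:cost}
\sum_{i,j}\pi_{ij}\min\{\kappa\,d_t(i,j),2\}\le n\zeta+\int_\zeta^2\frac{12(1+2\ln n)\,\kappa\sigma_t}{u}\,du\le n\zeta+C_1\lambda^2\kappa\,\sigma_t ,
\end{equation}
with an absolute constant $C_1\ge1$.

\medskip\noindent
\emph{Step 3: The correlation cannot last.}
Let $\kappa\doteq1/(20C_1\lambda^2k(L+1))$. We have $\lambda\le nN$ and $k(L+1)\le N$, and $20C_1\le N$ if $C_0$ is large. So $\kappa\in[\zeta,1]$, and Proposition~\ref{prop:martingale} applies. By \eqref{eq:plan}, \eqref{eq:increments}, and $\norm{v_t-v_0}_\infty\le1$,
\[
\innp{v_t-v_0}{\Delta_t}=\sum_{i,j}\pi_{ij}\bigl(\Delta_t(i)-\Delta_t(j)\bigr)\le\sum_{i,j}\pi_{ij}\min\{\kappa\,d_t(i,j),2\}+\sum_i\xi_t(i).
\]
Taking expectations and using \eqref{eq:correlation} and \eqref{eq:cost}, we obtain
\[
\rho\le\rho/2+n\zeta+\EE\sum_i\xi_t(i).
\]
Sum this over $t=1,\dots,N-1$ and use \eqref{eq:exceptional}. As $1/\kappa\le k\lambda^{O(L)}$ and $N=k^{L+1}$, the result is
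\[
\rho\le\lambda^{C_2L}k^{-L}\,(R+N^{-2}),
\]
where $C_2$ is an absolute constant independent of $C_0$. Choose $C_0$ so large that $(4C_0\Lambda^2)^{C_2}\le\Lambda^{C_0}/10$ for all $\Lambda\ge2$. Then
\[
\rho\le\frac{\varepsilon}{10}\,(R+\varepsilon^2).
\]
In the Lipschitz case $R\le2$ gives $\rho<\varepsilon/2$, contrary to $\rho\ge\alpha/2$. In the smooth case $\varepsilon\le\sqrt{2\rho}$ and $R+\varepsilon^2\le5\sqrt\rho$ give $\rho\le\rho/\sqrt2$, which is again impossible. Hence the empty transcript is winning.
\end{proof}
\end{theorem}

\subsection{Intersection and emptiness of intersection}

If $P,Q\subseteq[0,1]^n$ are base polytopes, then so is $P\times Q\subseteq[0,1]^{2n}$. One call to its LMO consists of one call for each factor. As in Theorem~\ref{thm:main}, the statements below count only oracle calls.

\begin{proposition}[Intersection of two base polytopes]\label{prop:intersection}
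Let $P,Q\subseteq[0,1]^n$ be base polytopes, let $0<\varepsilon\le1/2$, and fix $1\le q\le\infty$. With at most $T(2n,\varepsilon)$ calls to each LMO, one can deterministically find $x\in P$ and $y\in Q$ with
\[
\norm{x-y}_q\le\dist_q(P,Q)+2n^{1/q}\varepsilon .
\]
With the same number of calls one can find $x\in P$ and $y\in Q$ with
\[
\norm{x-y}_2^2\le\dist_2(P,Q)^2+8n\varepsilon^2 .
\]
\begin{proof}
The function $\norm{x-y}_q$ is $2n^{1/q}$-Lipschitz on $\RR^{2n}$, and $\norm{x-y}_2^2$ is $8n$-smooth. Apply Theorem~\ref{thm:main} to $P\times Q$.
\end{proof}
\end{proposition}

If $Q$ is instead any nonempty closed convex set known to the algorithm, the same bounds follow by minimizing $\dist_q(\cdot,Q)$ or $\dist_2(\cdot,Q)^2$ over $P$.

\begin{remark}[Comparison to Alternating Linear Minimization]
For $t=n^a$ with fixed $a>0$, Proposition~\ref{prop:intersection} replaces the error term $(D_P^2+D_Q^2)/t$ in \eqref{eq:alm} by $n\,t^{-2+o(1)}$. For diameters of order $\sqrt n$, as for matroids with two disjoint bases of size $\Omega(n)$, this is an almost quadratic saving in oracle calls. On the other hand, ALM applies to all compact convex sets and needs only $O(n)$ arithmetic operations per call.
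\end{remark}

\begin{corollary}[Separating disjoint base polytopes]\label{cor:disjoint}
Let $P,Q\subseteq[0,1]^n$ be disjoint base polytopes and let $\delta\doteq\dist_\infty(P,Q)$. Without knowing $\delta$, one can deterministically find $c\in\RR^n$ with
\[
\min_{x\in P,\,y\in Q}\innp{c}{x-y}>0
\]
using at most $2T(2n,\delta/4)$ calls to each LMO.
\begin{proof}
Apply Theorem~\ref{thm:main} to $\norm{x-y}_\infty$ with $\varepsilon=1/2,1/4,\dots$ until $\beta>0$. As $\beta\ge\delta-2\varepsilon$, the last run has $\varepsilon\ge\delta/4$. The bound \eqref{eq:T} at least doubles from one run to the next, which gives the number of calls. At the end, the explicitly known polytope $\mathcal O\supseteq P\times Q$ contains no point with $x=y$. Take for $c$ any vector strictly separating $\{x-y:(x,y)\in\mathcal O\}$ from the origin.
\end{proof}
\end{corollary}

In the same way a single run with accuracy $\varepsilon/2$ solves the problem from the introduction. Either $\beta>0$ and we obtain a separating hyperplane, or $\beta=0$ and \eqref{eq:problem} holds.

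\subsection{Matroid intersection}

We use the theorem of \citet{Edmonds} that the intersection of the independent set polytopes of two matroids is the convex hull of their common independent sets.

\begin{corollary}[Fractional weighted matroid intersection]\label{cor:matroid}
Consider two matroids on $[n]$ and weights $w\in\RR^n_{\ge0}$, and let $\mathrm{OPT}$ be the largest weight of a common independent set. For $0<\varepsilon\le1/2$, one can deterministically find a point $z$ in the convex hull of the common independent sets with
\[
\innp{w}{z}\ge\mathrm{OPT}-\varepsilon\norm{w}_1
\]
by at most $T(2n,\varepsilon)$ greedy calls to each matroid, and hence by at most $2n\,T(2n,\varepsilon)$ independence queries.
\begin{proof}
Let $P$ and $Q$ be the convex hulls of the bases. For $x\in P$ and $y\in Q$, the coordinatewise minimum $z$ of $x$ and $y$ lies in both independent set polytopes. Conversely, every common independent set extends to a base of each matroid. So the convex function $f(x,y)\doteq-\sum_iw(i)\min\{x(i),y(i)\}$ has minimum $-\mathrm{OPT}$ over $P\times Q$. It is $\norm{w}_1$-Lipschitz, and Theorem~\ref{thm:main} applies.
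\end{proof}
\end{corollary}

For unit weights and $\mathrm{OPT}=\Omega(n)$, this brings the exponent of $1/\varepsilon$ in the number of greedy calls from $2$ in \citet{BT} to almost $1$, at the price of the logarithmic factors in \eqref{eq:T}. Their algorithm is efficient and returns an integral solution. We obtain the optimal value approximately, together with a fractional solution.

\section{Lower Bounds}
\label{sec:lower}

The argument below is elementary. It is similar in spirit to the subgradient lower bound for submodular minimization of \citet{CLSW}.

\begin{proposition}[Lower bound for partition matroids]\label{prop:lower}
Let $3\le m\le n$, and consider pairs $P,Q\subseteq[0,1]^n$ of base polytopes of partition matroids, with loops allowed.
\begin{enumerate}
\item For every $1\le q\le\infty$, a deterministic algorithm needs more than $m-2$ LMO calls to distinguish $P\cap Q\ne\emptyset$ from $\dist_q(P,Q)\ge n^{1/q}/m$.
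\item A randomized algorithm needs at least $(m-2)/6$ LMO calls to distinguish $P\cap Q\ne\emptyset$ from $\dist_\infty(P,Q)\ge2/m$ with success probability $2/3$.
\end{enumerate}
\begin{proof}
Take disjoint groups of $m$ coordinates each. Every coordinate may be \emph{owned} by $P$, by $Q$, by both, or by neither. The vertices of $P$ are the $0/1$ vectors that select one coordinate owned by $P$ from each group, and likewise for $Q$. Given $c$, the LMO scans each group in increasing order of $c$, with ties broken by index, and selects the first owned coordinate. If no coordinate is owned by both polytopes, then for all $x\in P$ and $y\in Q$ the vector $x-y$ has $\ell_1$-norm $2$ on every group.

For the first claim use $\lfloor n/m\rfloor$ groups, initially without owners. Answer a call for $P$ by selecting in each group the first coordinate not owned by $Q$, and make $P$ its owner. Treat calls for $Q$ symmetrically. After at most $m-2$ calls, each group still has two coordinates without an owner, and any assignment of these is consistent with all answers. If in each group we give one of them to both polytopes, then $P\cap Q\ne\emptyset$. If we give one to $P$ and the other to $Q$, then $\dist_1(P,Q)=2\lfloor n/m\rfloor\ge n/m$, and H\"older's inequality gives $\dist_q(P,Q)\ge n^{1/q}/m$.

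For the second claim use the single group $[m]$. Give coordinate $1$ to $P$, coordinate $2$ to $Q$, and each other coordinate to one of the two by a fair coin. Then $\dist_\infty(P,Q)\ge2/m$. To get an intersecting pair, choose $i^*\in\{3,\dots,m\}$ uniformly and give it to both. On the disjoint pair, each call scans in expectation at most two coordinates of $\{3,\dots,m\}$ for the first time. The runs on the two pairs agree unless $i^*$ is scanned in the run on the disjoint pair. Within $t$ calls this has probability at most $2t/(m-2)$, which must be at least $1/3$.
\end{proof}
\end{proposition}

Propositions~\ref{prop:intersection} and~\ref{prop:lower} determine the exponent. Fix $0<a<1$ and $1\le q\le\infty$. For base polytopes in $[0,1]^n$, the deterministic LMO complexity of distinguishing $P\cap Q\ne\emptyset$ from $\dist_q(P,Q)\ge n^{1/q-a}$ is $n^{a+o(1)}$. Consequently, neither of the two exponents in Theorem~\ref{thm:main} can be improved.

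\begin{remark}[General $0/1$ polytopes]\label{rem:hadamard}
The restriction to base polytopes cannot simply be dropped, as the usual simplex example shows. Let $h_1,\dots,h_n$ be the rows of a Hadamard matrix, let $P$ be the $0/1$ simplex with vertices $(\one_{[n]}+h_i)/2$, and let $Q$ consist of its barycenter. Every convex combination of $t\le n/2$ vertices of $P$ has squared Euclidean distance at least $\frac n4(\frac1t-\frac1n)\ge\frac{n}{8t}$ from $Q$.
\end{remark}

Three questions remain open: whether the bound of Theorem~\ref{thm:main} can be attained in polynomial time, whether $T(n,\varepsilon)$ can be replaced by $\varepsilon^{-1}\log^{O(1)}(n/\varepsilon)$, and whether Corollary~\ref{cor:matroid} holds with an integral $z$.

\end{document}
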